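# Curvature Times Defect: The Sample Complexity of Gradient Descent on Reparameterized Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth convex losses, early-stopped gradient descent on the empirical risk learns to accuracy $\varepsilon$ from $O(\varepsilon^{-2})$ samples in any dimension. After a nonlinear reparameterization it still minimizes the empirical risk, but existing stability arguments guarantee learning only from exponentially many samples. We show that the sample complexity is polynomial, and we determine its exponent up to an absolute factor. The exponent is governed by the curvature $\kappa$ of the parameterization and by its defect $a\in[0,1]$, which measures how far the induced metric is from a Hessian metric. If $a\kappa<1/4$, then $O(\varepsilon^{-2})$ samples suffice. Otherwise $\varepsilon^{-3/2-2a\kappa-o(1)}$ suffice. Conversely, $\varepsilon^{-\Omega(a\kappa)}$ samples can be necessary, even for a bijection close to the identity and with the best stopping rule and averaging scheme. Without a curvature bound, the sample complexity is $\exp(\Theta(1/\varepsilon))$.

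## 1 Introduction

Algorithmic stability (Bousquet and Elisseeff, 2002) explains why gradient descent generalizes on convex problems of very high dimension, where uniform convergence fails (Shalev-Shwartz et al., 2010; Feldman, 2016). A short gradient step on a smooth convex function is nonexpansive. Replacing one of $n$ samples therefore moves the iterate by $O(\tau/n)$, where $\tau$ is the sum of the step sizes. Stopping at $\tau=\sqrt n$ gives excess risk $O(n^{-1/2})$ (Hardt et al., 2016).

Often the loss is convex in a predictor $u$, while descent is carried out in parameters $w$ with $u=\phi(w)$. This structure is called hidden convexity. Fatkhullin et al. (2024) show that stochastic gradient methods then need $\widetilde O(\varepsilon^{-3})$ samples, and Tyurin et al. (2026) report $\widetilde O(\varepsilon^{-2})$ when $\phi$ has a Lipschitz Jacobian. For special parameterizations, gradient descent imitates mirror descent (Amid and Warmuth, 2020), which leads to regret bounds (Ghai et al., 2022; Barakat et al., 2026). However, the statistical guarantees from this work require a fresh sample at every step. They leave open the basic question about training on a fixed data set: *does gradient descent on the empirical risk still learn from polynomially many samples, independently of the dimension, and does it keep the exponent 2?*

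We know of no earlier answer to either part. Stability bounds for general smooth or weakly convex losses grow exponentially in $\tau$ (Hardt et al., 2016; Richards and Rabbat, 2021), and here they yield only the rate $1/\log n$. Better bounds use a Polyak–Łojasiewicz inequality (Charles and Papailiopoulos, 2018), which merely convex losses need not satisfy. The closest argument is that of Taheri and Thrampoulidis (2024), who bound the negative curvature of a network's training loss by the value of that loss. This is effective when the data can be interpolated.

We instead bound the expansion caused by a step by the *length* of that step. The length of the whole trajectory is logarithmic in $\tau$, so the total expansion is polynomial. Its exponent is the product of two dimensionless numbers, the curvature $\kappa$ and the defect $a$.

We then construct a problem on which this expansion causes overfitting. For nonsmooth convex losses, gradient descent is known to overfit with certain step sizes and horizons (Amir et al., 2021; Livni, 2024; Schliserman et al., 2025), but a small enough step restores the optimal rate (Bassily et al., 2020). Our losses are smooth, and smaller steps do not help.

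The main results give the following worst-case sample complexities for optimally tuned gradient descent, as $\varepsilon\to0$.

| Parameterization | Sufficient | Necessary |
|---|---|---|
| $a\kappa<1/4$, including the mirror case $a=0$ | $O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2})$ |
| $a\kappa\ge1/4$ | $\varepsilon^{-3/2-2a\kappa-o(1)}$ | $\varepsilon^{-\Omega(a\kappa)}$ |
| no curvature bound | $e^{O(1/\varepsilon)}$ | $e^{\Omega(1/\varepsilon)}$ |

In §2 we state the assumptions and define $\kappa$ and $a$. The upper bounds are in §3 and the lower bound is in §4. We discuss the scope of the results in §5. Appendix A collects notation, and Appendices B and C contain the deferred proofs.

## 2 The Setup: Convex Losses and Nonlinear Parameters

### 2.1 The Learning Problem

Let $\phi\colon\mathcal W\to\mathcal H$ be a $C^1$ map between Euclidean spaces of arbitrary finite dimensions. It need not be injective. Write $J(w)$ for its Jacobian and $\Theta(w)=J(w)J(w)^\top$ for its tangent kernel. Fix $w_0$ and put $u_0=\phi(w_0)$. For an integrable loss $\ell(u,z)$ and an i.i.d. sample $S=(z_1,\dots,z_n)$, set
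$$
\mathcal L(u)=\mathbb E\,\ell(u,z),\qquad \mathcal L_S(u)=\frac1n\sum_i\ell(u,z_i),\qquad F_S=\mathcal L_S\circ\phi .
$$
The excess risk of $w$ is $\mathcal E(w)=\mathcal L(\phi(w))-\min\mathcal L$. We call a function $\beta$-smooth if its gradient is $\beta$-Lipschitz. Matrix norms are operator norms. We make three assumptions.

- **(A1)** $\mu^2I\preceq\Theta(w)\preceq M^2I$ for all $w$, and $J$ is $\rho$-Lipschitz.
- **(A2)** Each $\ell(\cdot,z)$ is convex and $\beta$-smooth, and each $\ell(\phi(\cdot),z)$ is $L$-smooth.
- **(A3)** There is a compact convex set $U\ni u_0$ of diameter at most $R$ such that, for every $z$, we have $\|\nabla\ell(u,z)\|\le G$ on $U$ and $\ell(u,z)>\ell(u_0,z)$ off $U$.

Assumption (A3) plays the role of a bounded domain. A Lipschitz loss satisfies it after we add a large multiple of $(\|u-u_0\|-R/4)_+^2$. Hard constraints are treated in Proposition 3.6.

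Gradient descent is the iteration
$$
w_{t+1}=w_t-\eta\nabla F_S(w_t),\qquad 0<\eta\le\eta_{\max}:=\min\{1/L,\ 2/(\beta M^2)\}.
$$
We write $u_t=\phi(w_t)$, $\tau=\eta T$ and $D=R/\mu$. By $L$-smoothness, $F_S\le F_S(w_t)$ on the segment $[w_t,w_{t+1}]$. Hence $\phi$ maps all these segments into $U$.

### 2.2 Curvature and Defect

To first order, a gradient step moves $u$ by $-\eta\Theta\nabla\mathcal L_S(u)$. The standard gradient is thus a natural gradient for the metric $\Theta^{-1}$ (see Bai et al., 2025, Corollary 4.3). The corresponding flow is a mirror flow when this metric is a Hessian (Amid and Warmuth, 2020; Gunasekar et al., 2021). We need a quantitative form of that condition.

**Definition 2.1.** The *curvature* is $\kappa=\rho R/\mu^2$. The parameterization has *defect at most $a$* if some convex $C^2$ function $\Psi$ on $\mathcal H$ satisfies
$$
\|\nabla^2\Psi(\phi(w))\,\Theta(w)-I\|\le a\qquad\text{whenever }\phi(w)\in U,
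$$
where $\nabla^2\Psi$ is bounded by a constant $K_\Psi$ and is $K_\Psi$-Lipschitz on $U$.

We call $\mu,M,\rho,\beta,L,G,R,K_\Psi$ the *problem constants*. They are held fixed in asymptotic statements. No upper bound below depends on the dimensions.

**Example 2.2.** The choice $\Psi=0$ shows that $a=1$ is always admissible. If $\|J-I\|\le a/3\le1/3$, then $\Psi=\frac12\|u\|^2$ gives defect at most $a$. A coordinatewise map satisfying (A1) has defect $0$, with the separable potential given by $\Psi_i''(\phi_i(s))=\phi_i'(s)^{-2}$.

## 3 Stability from the Length of the Trajectory

Let $S$ and $S'$ differ in one sample. Primes denote the run on $S'$. Put
$$
\delta_t=w_t-w_t',\qquad s_t=\|w_{t+1}-w_t\|,\qquad \Delta_t=\mathcal L_S(u_t)-\min\mathcal L_S .
$$
Proofs not given in this section are in Appendix B.

### 3.1 Expansion and Path Length

The first lemma shows that two runs can separate multiplicatively only while they move.

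**Lemma 3.1.** *For every $t$,*
$$
\|\delta_{t+1}\|\le\Big(1+\min\Big\{\eta L,\ \frac{\rho}{2\mu}(s_t+s_t')\Big\}\Big)\|\delta_t\|+\frac{2\eta MG}{n}.
$$

The second bounds how far they move. For path length bounds in the Euclidean convex and Polyak–Łojasiewicz settings, see Gupta et al. (2021).

**Lemma 3.2.** *(i) For $t\ge1$, we have $\Delta_t\le2D^2/(\eta t)$.*

*(ii) Suppose that the defect is at most $a$. For $1\le t_0\le T$ and $H=\log(T/t_0)$,*
$$
\sum_{t=t_0}^{T-1}s_t\le 2aDH+K\sqrt H,
$$
*where $K$ depends only on the problem constants. For $\Psi=0$ and $a=1$, one can take $K=2D$.*

**Theorem 3.3 (Polynomial Stability).** *We have $\|\delta_T\|\le 2MG\tau\Gamma/n$, where $\Gamma$ may be any of*
$$
e^{L\tau},\qquad e\Big(1+\frac{2L\tau}{\kappa}\Big)^{3\kappa},\qquad e^2(1+L\tau)^{2a\kappa}\exp\Big(\frac{\rho K}{\mu}\sqrt{\log(1+L\tau)}\Big).
$$

*Proof.* Since $\delta_0=0$, it suffices to bound the product of the factors in Lemma 3.1. Using $1+\eta L$ at every step gives the first value.

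If we use $1+\eta L$ only before a time $t_0\le T$, Lemma 3.2 bounds the product by
$$
\exp\Big(\eta Lt_0+2a\kappa H+\frac{\rho K}{\mu}\sqrt H\Big).\tag{1}
$$
Taking $t_0=\min\{T,\lceil1/(\eta L)\rceil\}$ gives the third value.

For the second, put $x=L\tau/\kappa$. If $x\le1$, then $e^{L\tau}=e^{\kappa x}\le(1+2x)^{3\kappa}$. If $x>1$, take $t_0=\lceil\kappa/(\eta L)\rceil$, $a=1$ and $K=2D$. Then $H\le\log x$ and $2\sqrt H\le1+H$, so (1) is at most $e^{1+2\kappa}x^{3\kappa}\le e(2x)^{3\kappa}$. $\square$

The second value recovers the convex bound $O(\tau/n)$ as $\kappa\to0$, and an exponential bound as $\kappa\to\infty$.

### 3.2 Excess Risk

The usual conversion from stability to risk is linear in $\|\delta_T\|$, and would lose a power of $n$ whenever $a\kappa>0$. We use a quadratic conversion. It applies the self-bounding argument of Lei and Ying (2020) after subtracting from each loss its linearization at the optimum.

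**Lemma 3.4.** *Suppose that an algorithm returns $\hat u_S\in U$ with $\mathcal L_S(\hat u_S)\le\min_U\mathcal L_S+\Delta$, and that changing one sample moves $\hat u_S$ by at most $\delta$. Then*
$$
\mathbb E\,\mathcal L(\hat u_S)-\min_U\mathcal L\le2\Delta+\frac{2GR}{\sqrt n}+\beta\delta^2 .
$$

Since $\phi$ is $M$-Lipschitz, the preceding results give
$$
\mathbb E\,\mathcal E(w_T)\le\frac{4D^2}{\tau}+\frac{2GR}{\sqrt n}+\beta\Big(\frac{2M^2G\tau\Gamma}{n}\Big)^2.\tag{2}
$$
Any $\tau>0$ is realized by $T=\lceil\tau/\eta_{\max}\rceil$ and $\eta=\tau/T$. Substituting the third value of $\Gamma$ in (2) proves (i) and (ii) below. Substituting the first proves (iii).

**Corollary 3.5 (Dimension-Free Rates).**

*(i) If $a\kappa<1/4$, then $\tau=\sqrt n$ gives $\mathbb E\,\mathcal E(w_T)=O(n^{-1/2})$.*

*(ii) If $a\kappa\ge1/4$, then $\tau=n^{2/(3+4a\kappa)}$ gives $\mathbb E\,\mathcal E(w_T)\le n^{-2/(3+4a\kappa)+o(1)}$.*

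*(iii) The choice $\tau=(\log n)/(2L)$ gives $\mathbb E\,\mathcal E(w_T)=O(1/\log n)$, uniformly in $\rho$.*

A polynomial rate also holds with the constraints used by Fatkhullin et al. (2024).

**Proposition 3.6.** *Assume (A1) and (A2), with $\phi$ a bijection. Let $\mathcal K\ni w_0$ be compact and convex. Suppose that $U=\phi(\mathcal K)$ is convex with diameter at most $R$, and that $\|\nabla\ell\|\le G$ on $U$. Project each step onto $\mathcal K$, and take all minima over $U$. For $\eta$ sufficiently small in terms of $n$ and the problem constants,*
$$
\Delta_T\le\frac{16D^2}{\tau},\qquad\|\delta_T\|\le\frac{4eMG\tau}{n}\Big(1+\frac{2L\tau}\kappa\Big)^{36\kappa}.
$$
*By Lemma 3.4, a suitable $\tau$ then gives expected excess risk $O(n^{-\min\{1/2,\,2/(3+72\kappa)\}})$.*

## 4 A Parameterization on Which Gradient Descent Overfits

We now show that the dependence of the exponent on $a\kappa$ is necessary.

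**Theorem 4.1 (Lower Bound).** *There are absolute constants $C,L_0$ with the following property. Let $a\in(0,1]$, $\kappa\ge C/a$ and $n\ge2$. There is a problem satisfying (A1)–(A3) with*
$$
\mu=\tfrac12,\quad M=2,\quad\beta=5,\quad L=L_0,\quad G=30,\quad R=12
$$
*and curvature $\kappa$, in dimension $O_a(n^6\log^2n)$. Its parameterization is a bijection with $\|J-I\|\le a/3$, and so has defect at most $a$.*

*With probability at least $1-1/n$, for every sequence of step sizes $\eta_t\in[0,1/2]$, every point $\bar w$ in the convex hull of the iterates satisfies*
$$
\mathcal E(\bar w)\ge c(a)\,\kappa^{-1}n^{-C/(a\kappa)},
$$
*where $c(a)>0$ depends only on $a$.*

Here $\eta_{\max}\le1/10$, so the theorem covers every step size allowed in §3. The step sizes, stopping time and averaging weights may depend on the sample and even on the distribution.

**Corollary 4.2.** *Fix the constants as in Theorem 4.1. If $a\kappa\ge C$, then the worst-case sample complexity of optimally tuned gradient descent is $\varepsilon^{-\Theta(a\kappa)}$ as $\varepsilon\to0$. If the curvature is unrestricted, it is $\exp(\Theta(1/\varepsilon))$.*

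*Proof.* Combine Theorem 4.1 with Corollary 3.5. For the last claim, take $a=1$ and $\kappa=\max\{C,\log n\}$. $\square$

The remaining lower bounds in the table of §1 follow from the classical $\Omega(\varepsilon^{-2})$ bound for detecting the bias of a coin. It applies with $\phi=\mathrm{id}$ and $\ell(u,z)=zu+\frac12(|u|-1)_+^2$, where $z=\pm1$.

### 4.1 The Construction

The parameter has three blocks, $w=(x,y,v)$. The parameterization turns a quadratic in $x$ into a Rayleigh quotient, so that $x$ must travel a long way near the unit sphere. The block $y$ records the sample and gives $v$ a tiny push in a direction that depends on it. While $x$ travels, this push is amplified. The resulting direction is free on the sample and costly on new data.

The use of a code of sample-dependent bad directions follows Feldman (2016). Recording the sample in the iterate and then decoding it follows Livni (2024) and Schliserman et al. (2025). The new ingredient is the amplifier. The two lemmas below are proved in Appendix C.

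Let $C_0\ge1$ be the absolute constant of Lemma 4.3, and set
$$
h=\frac a{3C_0},\quad\Lambda=\frac\kappa{16a},\quad E_*=\frac{4\log n}\Lambda+\frac1{h^2},\quad k=\Big\lceil\frac{2(E_*+1)}{h^2}\Big\rceil,\quad\lambda=\frac{h^2}{\Lambda E_*}.
$$
We take $C\ge144C_0^2$, so that $\Lambda h^2=a\kappa/(144C_0^2)\ge1$. Let $m$ be a prime between $64n^3(k+1)$ and twice that number. The blocks are $x=(x^0,\dots,x^k)\in\mathbb R^{k+1}$, $y\in\mathbb R^m$ and $v\in\mathbb R^{m^2}$.

**Step 1.** Define the parameterization.

Let $B(x^0,\dots,x^k)=(0,x^0,\dots,x^{k-1})$ be the shift, and put
$$
A=\lambda\operatorname{diag}(4^{-j})_{j=0}^k,\qquad N=-I+\tfrac43B-\tfrac13B^\top,
$$
$$
Q(x)=\tfrac12\langle x,Ax\rangle,\qquad q(x)=\|x\|^2-\langle x,Bx\rangle .
$$
Fix a smooth $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Define
$$
\zeta(s)=\tfrac12\chi\big(2|s-1|/h^2\big)\log s,\qquad\psi(p)=\int_0^p\min\{\Lambda s,\ h^2,\ (1-2s)_+\}\,ds,
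$$
with $\zeta(0)=0$. Finally, let
$$
\gamma(w)=\chi\big(q(x)/h^2\big)\,\chi(\|x\|^2)\,\chi(\|y\|^2+\|v\|^2),
$$
$$
\sigma(w)=\gamma(w)\big[\zeta(\|x\|^2)+\psi(\|v\|)\big],\qquad\phi(w)=\big(e^{\sigma(w)N}x,\ y,\ v\big).
$$

**Lemma 4.3.** *There is an absolute constant $C_0\ge1$ such that the following hold whenever $h\le1/3$, $\Lambda\ge h^{-2}$ and $\lambda\le1/\Lambda$.*

*(i) $|\sigma|\le1/4$, $\|J-I\|\le C_0h$, and $J$ is $C_0h\Lambda$-Lipschitz.*

*(ii) The function $\widetilde Q(w):=Q(e^{\sigma(w)N}x)$ equals $e^{-2\sigma(w)}Q(x)$. It is $C_0$-smooth, and $\|\nabla\widetilde Q\|\le C_0\lambda$ wherever $\|x\|^2\le3$.*

Thus $\phi-\mathrm{id}$ is a contraction, and $\phi$ is a bijection. Assumption (A1) holds with $\rho=a\Lambda/3$, for which $\rho R/\mu^2=\kappa$. Since $\phi$ is the identity outside the ball of radius $\sqrt6$, it maps that ball onto itself.

**Step 2.** Define the losses.

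Let $z$ be uniform on the field $\mathbb F_m$, and let $(e_z)$ be the standard basis of $\mathbb R^m$. For each $n$-element set $I\subset\mathbb F_m$, put $b_I=n^{-1/2}\sum_{z\in I}e_z$. Let $f_I\in\mathbb R^{m^2}$ be $m^{-1/2}$ times the indicator of the graph of the polynomial $s\mapsto\prod_{z\in I}(s-z)$. This is a Reed–Solomon code. Both $b_I$ and $f_I$ are unit vectors, and for $I\ne I'$,
$$
0\le\langle b_I,b_{I'}\rangle\le1-1/n,\qquad0\le\langle f_I,f_{I'}\rangle\le n/m.\tag{3}
$$
With $\omega=n^{-3/2}$, define the convex sets
$$
\Pi=\{(y,v):\langle y,b_I\rangle-\langle v,f_I\rangle\le(n-1)\omega\ \text{ for all }I\},\qquad\mathcal C_z=\operatorname{conv}\big(\{0\}\cup\{f_I:z\in I\}\big).
$$
For $u=(x,y,v)$, the loss is
$$
\ell(u,z)=Q(x)+\tfrac12\|y-e_z\|^2+\tfrac12\operatorname{dist}^2((y,v),\Pi)+\tfrac12\operatorname{dist}^2(v,\mathcal C_z)+\tfrac12(\|u\|-4)_+^2.\tag{4}
$$
Start from $w_0=(x_0,0,0)$, where $x_0$ is the positive unit vector with $x_0^j$ proportional to $r^j$, and $r=e^{-h^2/2}$.

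Each term of (4) is nonnegative, convex and $1$-smooth. Composition with $\phi$ changes only the first term, so (A2) holds with $L_0=C_0+4$. Also $u_0=w_0$ and $\ell(u_0,z)\le1$. Hence (A3) holds with $U$ the ball of radius $6$ and $G=30$.

The expectations of all five terms are minimized at $(0,\mathbb Ee_z,0)$, because $\langle\mathbb Ee_z,b_I\rangle=\sqrt n/m\le(n-1)\omega$. If $z\notin I$, then (3) gives $\operatorname{dist}(pf_I,\mathcal C_z)\ge p-n/m$. Therefore
$$
\mathcal E(w)\ge\widetilde Q(w)+\tfrac14(p-n/m)_+^2\qquad\text{whenever }v=pf_I.\tag{5}
$$

**Step 3.** Follow the trajectory.

With probability at least $1-n^2/m\ge1-1/n$, the samples are distinct. On this event we regard $S$ as a set. The next lemma says that $x$ cannot shrink before $v$ has become large.

**Lemma 4.4.** *Suppose that the samples are distinct and all $\eta_t\in[0,1/2]$. Then $\|x_t\|\le3$, $\|w_t\|<4$ and $v_t=p_tf_S$ with $p_t\ge0$, for every $t$. Moreover, there is $t_1\in\mathbb N\cup\{\infty\}$ such that:*

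*(i) for $t<t_1$, the coordinates of $x_t$ are nonnegative and $\|x_t\|\ge1$;*

*(ii) for $t\ge t_1$, we have $p_t\ge1/4$.*

*Proof of Theorem 4.1.* Let $\bar w=(\bar x,\bar y,\bar pf_S)$ be a convex combination of iterates that puts total weight $\pi$ on the times $t\ge t_1$.

If $\pi\ge1/(8\sqrt{k+1})$, then $\bar p-n/m\ge1/(64\sqrt{k+1})$. By (5), $\mathcal E(\bar w)\ge2^{-14}/(k+1)$.

Otherwise, the coordinates of $\bar x$ sum to at least $1-\pi-3\pi\sqrt{k+1}\ge1/2$. Hence $\|\bar x\|^2\ge1/(4(k+1))$, and $\widetilde Q(\bar w)\ge\lambda4^{-k}/(16(k+1))$.

Both $k+1$ and $E_*$ are at most $2^k$. In either case, then,
$$
\mathcal E(\bar w)\ge2^{-14}h^2\Lambda^{-1}16^{-k}.
$$
Finally, $k\le8\log n/(\Lambda h^2)+5h^{-4}$. This gives the risk bound, with $C$ a sufficiently large multiple of $C_0^2$. It also gives the bound on the dimension $k+1+m+m^2$. $\square$

**Remark 4.5.** The map $\phi$ preserves the ball $U$, and the iterates never reach its boundary. The theorem therefore also holds for projected gradient descent on a hidden convex problem in the sense of Fatkhullin et al. (2024). Their $\widetilde O(\varepsilon^{-3})$ bound does not involve $\rho$. Taking $\kappa\asymp\log n$ thus separates full-batch descent exponentially from one-pass stochastic descent.

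## 5 Discussion

Reparameterizing a smooth convex problem preserves the $O(1/\tau)$ optimization rate of gradient descent, but it can raise the sample complexity by an arbitrarily large power. A large curvature cannot do this alone. When the induced metric is a Hessian, the exponent stays at $2$ for every fixed $\kappa$. The exponent grows in proportion to the product $a\kappa$.

Our bounds determine this exponent only up to an absolute factor, and we do not know the exact value of $a\kappa$ at which it first exceeds $2$. The lower bound does not address momentum, injected noise or steps beyond the stated range. The upper bounds require convexity of each individual loss and a uniformly nondegenerate tangent kernel. Removing the latter condition is the main obstacle to applying them to neural networks.

## References

- E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.
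- I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- Q. Bai, S. Rosenberg and W. Xu. Generalized tangent kernel: A unified geometric foundation for natural gradient and standard gradient. TMLR, 2025.
- A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.
- R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
- O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.
- Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML, 2018.
- I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.
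- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
- U. Ghai, Z. Lu and E. Hazan. Non-convex online learning via algorithmic equivalence. NeurIPS, 2022.
- S. Gunasekar, B. Woodworth and N. Srebro. Mirrorless mirror descent: A natural derivation of mirror descent. AISTATS, 2021.
- C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- D. Richards and M. Rabbat. Learning with gradient descent and weakly convex losses. AISTATS, 2021.
- M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. ALT, 2025.
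- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.
- H. Taheri and C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. JMLR, 2024.
- A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

## A Notation

| Symbol | Meaning |
|---|---|
| $J$, $\Theta=JJ^\top$ | Jacobian and tangent kernel of $\phi$ |
| $\mathcal L$, $\mathcal L_S$, $\mathcal E$ | population, empirical and excess risk |
| $\kappa=\rho R/\mu^2$, $a$ | curvature and defect |
| $D=R/\mu$, $\tau=\eta T$ | length scale and training time |
| $s_t$, $\Delta_t$, $\delta_t$ | step length, empirical gap, difference of two runs |

## B Proofs for §3

*Proof of Lemma 3.1.* Since $u_t'\in U$, we have $\|\nabla F_S(w_t')-\nabla F_{S'}(w_t')\|\le2MG/n$. The bound with factor $1+\eta L$ follows from $L$-smoothness.

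For the other factor, write $J=J(w_t)$, $J'=J(w_t')$ and $\bar J=\int_0^1J(w_t'+\theta\delta_t)\,d\theta$. Then $\bar J\delta_t=u_t-u_t'$, and both $J$ and $J'$ are within $\rho\|\delta_t\|/2$ of $\bar J$. Put
$$
g=\nabla\mathcal L_S(u_t),\qquad g'=\nabla\mathcal L_{S'}(u_t'),\qquad g''=\nabla\mathcal L_S(u_t').
$$
We have
$$
\delta_{t+1}=\big[\delta_t-\eta\bar J^\top(g-g'')\big]-\eta\bar J^\top(g''-g')-\eta(J-\bar J)^\top g+\eta(J'-\bar J)^\top g'.
$$
Convexity and smoothness give $\langle g-g'',u_t-u_t'\rangle\ge\|g-g''\|^2/\beta$. The squared norm of the bracket is therefore at most
$$
\|\delta_t\|^2-(2\eta/\beta-\eta^2M^2)\|g-g''\|^2\le\|\delta_t\|^2.
$$
The second term has norm at most $2\eta MG/n$. For the last two terms, use $\eta\|g\|\le s_t/\mu$ and $\eta\|g'\|\le s_t'/\mu$, which follow from (A1). $\square$

*Proof of Lemma 3.2.* (i) By (A3), $\mathcal L_S$ has a minimizer $u_S\in U$. Let $g_t=\nabla\mathcal L_S(u_t)$. Convexity and the descent lemma give
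$$
\Delta_t\le\langle g_t,u_t-u_S\rangle\le Ds_t/\eta,\qquad s_t^2\le2\eta(\Delta_t-\Delta_{t+1}).\tag{6}
$$
Hence $\Delta_{t+1}\le\Delta_t-\eta\Delta_t^2/(2D^2)$. While the gap is positive, $1/\Delta_t$ thus increases by at least $\eta/(2D^2)$ per step.

(ii) By (i) and (6),
$$
t_0\sum_{t\ge t_0}s_t^2\le2\eta t_0\Delta_{t_0}\le4D^2.\tag{7}
$$
With $u=\phi(w)$, consider the Bregman divergence
$$
V(w)=\Psi(u_S)-\Psi(u)-\langle\nabla\Psi(u),u_S-u\rangle .
$$
For $u\in U$ it lies in $[0,K_\Psi R^2/2]$. Its gradient is $J^\top\nabla^2\Psi(u)(u-u_S)$. On each segment $[w_t,w_{t+1}]$, this gradient is Lipschitz with constant $K_1=K_\Psi(\rho R+M^2R+M^2)$. By Definition 2.1,
$$
\eta\langle\nabla V(w_t),\nabla F_S(w_t)\rangle=\eta\langle u_t-u_S,\nabla^2\Psi(u_t)\Theta(w_t)g_t\rangle\ge\eta\Delta_t-aDs_t .
$$
Therefore $V(w_{t+1})\le V(w_t)-\eta\Delta_t+aDs_t+K_1s_t^2/2$.

All sums below run over $t_0\le t<T$. Put $P=\sum s_t$. Summing the last inequality and using (7),
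$$
\eta\sum\Delta_t\le K_0+aDP,\qquad K_0:=K_\Psi R^2/2+2K_1D^2 .
$$
Summation by parts in (6) gives $\sum(t-t_0+1)s_t^2\le2\eta\sum\Delta_t$. Adding (7), we get
$$
\sum(t+1)s_t^2\le K^2+2aDP,\qquad K^2:=4D^2+2K_0 .
$$
Since $\sum1/(t+1)\le H$, the Cauchy–Schwarz inequality gives $P^2\le H(K^2+2aDP)$. Hence $P\le2aDH+K\sqrt H$. If $\Psi=0$, then $K_0=0$. $\square$

*Proof of Lemma 3.4.* Let $u^*$ minimize $\mathcal L$ over $U$, and put
$$
b(u,z)=\ell(u,z)-\ell(u^*,z)-\langle\nabla\ell(u^*,z),u-u^*\rangle .
$$
This function is nonnegative and $\beta$-smooth on $\mathcal H$, so $\|\nabla b\|^2\le2\beta b$. It follows that
$$
b(u',z)\le2b(u,z)+\beta\|u-u'\|^2.
$$
Let $z$ be a fresh sample. Exchanging $z$ with $z_i$ and averaging over $i$,
$$
\mathbb E\,b(\hat u_S,z)\le\frac2n\sum_i\mathbb E\,b(\hat u_S,z_i)+\beta\delta^2 .
$$
Put $Y=\langle\nabla\mathcal L(u^*),\hat u_S-u^*\rangle$, which is nonnegative. The expected excess risk equals $\mathbb E\,b(\hat u_S,z)+\mathbb EY$. Moreover,
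$$
\frac1n\sum_ib(\hat u_S,z_i)\le\Delta+R\|\nabla\mathcal L_S(u^*)-\nabla\mathcal L(u^*)\|-Y.
$$
The norm has expectation at most $G/\sqrt n$, and the claim follows. $\square$

*Proof of Proposition 3.6.* Take
$$
\eta\le\min\{1/(Ln),\ \mu/(4\rho MG),\ 8D^2/(GR)\}.
$$
Projected descent satisfies $s_t\le\eta MG$ and $s_t^2\le2\eta(\Delta_t-\Delta_{t+1})$. The vector
$$
\nu=(w_t-w_{t+1})/\eta-\nabla F_S(w_t)
$$
lies in the normal cone of $\mathcal K$ at $w_{t+1}$. Write $J=J(w_{t+1})$. Differentiating $\phi^{-1}$ along segments in $U$ shows that $J^{-\top}\nu$ lies in the normal cone of $U$ at $u_{t+1}$.

Put $g=\nabla\mathcal L_S(u_{t+1})+J^{-\top}\nu$. Then
$$
\|w_{t+1}-w_t+\eta J^\top g\|\le\eta Ls_t\le\eta MG/n,\qquad\eta\|g\|\le2s_t/\mu.\tag{8}
$$
By convexity, $\Delta_{t+1}\le R\|g\|\le2Ds_t/\eta$. Hence $\Delta_t-\Delta_{t+1}\ge\eta\Delta_{t+1}^2/(8D^2)$. Since $\Delta_0\le GR\le8D^2/\eta$, the reciprocal gap increases by at least $\eta/(16D^2)$ per step. This proves the bound on $\Delta_T$. By Cauchy–Schwarz, it also gives
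$$
\sum_{t\le i<2t}s_i\le\sqrt{2\eta t\Delta_t}\le6D.\tag{9}
$$

Define $g'$ and $J'$ in the same way for the other run. Monotonicity of gradients and normal cones gives $\langle g-g',u_{t+1}-u_{t+1}'\rangle\ge-2MG\|\delta_{t+1}\|/n$. Inserting the averaged Jacobian as in Lemma 3.1,
$$
\eta\langle J^\top g-J'^\top g',\delta_{t+1}\rangle\ge-\frac{2\eta MG}n\|\delta_{t+1}\|-\theta_t\|\delta_{t+1}\|^2,
$$
where $\theta_t=\rho(s_t+s_t')/\mu\le1/2$. Together with (8), this yields
$$
\|\delta_{t+1}\|\le e^{2\theta_t}\big(\|\delta_t\|+4\eta MG/n\big).
$$
By (9), these factors multiply to at most $e^{24\kappa}$ over each doubling of $t$.

The recursion with factor $1+\eta L$ also remains valid, since projection is nonexpansive. Use it before time $\lceil\kappa/(\eta L)\rceil$, and put $x=L\tau/\kappa$. The total product is at most $e^{\kappa x}$ if $x\le1$, and at most $e^{\kappa+1}e^{24\kappa\log_2(2x)}$ otherwise. Both are at most $e(1+2x)^{36\kappa}$. $\square$

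## C Proofs for §4

*Proof of Lemma 4.3.* All implied constants here are absolute.

(i) The function $\zeta(\|x\|^2)+\psi(\|v\|)$ is bounded by $2h^2\le1/4$ in absolute value. Its gradient is $O(1)$ and is $O(h^{-2}+\Lambda)$-Lipschitz. Here we use that $\psi'$ is $\Lambda$-Lipschitz and $0\le\psi'(p)\le\Lambda p$. The gradient of $\gamma$ is $O(h^{-2})$ and is $O(h^{-4})$-Lipschitz. Consequently,
$$
|\sigma|\le2h^2,\qquad\|\nabla\sigma\|=O(1),\qquad\operatorname{Lip}(\nabla\sigma)=O(\Lambda).\tag{10}
$$
Since $\|B\|\le1$, both $\|Bx-x\|^2$ and $\|B^\top x-x\|^2$ are at most $2q(x)$. Writing $N=\frac43(B-I)-\frac13(B^\top-I)$, we get $\|Nx\|\le3\sqrt{q(x)}$. This is at most $6h$ on the support of $\gamma$. Also $\|N\|\le3$.

Extend $N$ by zero to the other two blocks. Then
$$
J=e^{\sigma N}\big(I+(Nw)\nabla\sigma^\top\big).
$$
By (10), $\|J-I\|=O(h)$. The map $J$ is locally Lipschitz, and its derivative is $O(1+h\Lambda)=O(h\Lambda)$ almost everywhere. This proves (i).

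(ii) We have $4AB=BA$, so $A(4B-B^\top)=BA-(BA)^\top$ is skew-symmetric. Thus $\langle Ax,Nx\rangle=-2Q(x)$ for every $x$, which integrates to $Q(e^{sN}x)=e^{-2s}Q(x)$.

Where $\|x\|^2\le3$, the function $Q$ and its first two derivatives are $O(\lambda)$. By (10), the gradient of $\widetilde Q$ is $O(\lambda)$ there, and its Hessian is $O(\lambda\Lambda)=O(1)$ almost everywhere. Elsewhere $\widetilde Q=Q$. $\square$

*Proof of Lemma 4.4.* Put
$$
Q_t=\widetilde Q(w_t),\qquad\tau_t=\sum_{i<t}\eta_i,\qquad E_t=\sum_{i<t}2\eta_iQ_i .
$$
Let $t_1$ be the first time at which $E_t\ge E_*$, or $\infty$ if there is none.

*Reduction of $(y,v)$ to two scalars.* We prove by induction that
$$
\|x_t\|\le3,\qquad y_t=\alpha_tb_S,\quad0\le\alpha_t\le n\omega,\qquad v_t=p_tf_S,\quad0\le p_t\le1 .
$$
Assume this at time $t$. Then $\|w_t\|^2\le11$, so the last term of (4) has zero gradient. So does the fourth term, since $v_t\in\mathcal C_z$ for every $z\in S$.

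By (3), the point $(y_t,v_t)$ satisfies every constraint of $\Pi$ with $I\ne S$. It violates the remaining constraint by
$$
\xi_t=\big(\alpha_t-p_t-(n-1)\omega\big)_+\le\omega .
$$
Its projection onto that halfspace is $((\alpha_t-\xi_t/2)b_S,\ (p_t+\xi_t/2)f_S)$. By (3) again, this point lies in $\Pi$, so it is the projection onto $\Pi$.

Since $\|y_t\|^2+\|v_t\|^2\le2$, the gradient of $\gamma$ in $(y,v)$ vanishes. The next iterate therefore has the stated form, with
$$
\alpha_{t+1}=(1-\eta_t)\alpha_t+\eta_t(n\omega-\xi_t/2),\tag{11}
$$
$$
p_{t+1}=p_t+\eta_t\xi_t/2+2\eta_tQ_t\,\gamma(w_t)\,\psi'(p_t).\tag{12}
$$
Equation (11) keeps $\alpha_t$ in $[0,n\omega]$, and (12) shows that $p_t$ is nondecreasing. If $p_t\ge1/2$, both increments in (12) vanish. Otherwise each is at most $1/4$, because $Q_t\le9\lambda\le1$. Thus $p_{t+1}\le1$.

If $\|x_t\|^2\le3$, the step in $x$ has length at most $C_0\lambda\le1$. Otherwise $x_{t+1}=(I-\eta_tA)x_t$. In both cases $\|x_{t+1}\|\le3$, which completes the induction.

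*The motion of $x$.* We claim that for $t\le t_1$,
$$
x_t^{j+1}\ge rx_t^j\ge0,\qquad1\le\|x_t\|^2\le1+\lambda E_t,\qquad x_t^j\le e^{E_t}x_0^j.\tag{13}
$$
This holds at $t=0$. Suppose that it holds at some $t<t_1$. Then $\|x_t\|^2\le1+h^2$. The choice of $k$ gives $r^k\le e^{-E_*-1}$, and
$$
(x_0^0)^2=\frac{1-r^2}{1-r^{2k+2}}\le2h^2 .
$$
Hence $x_t^k\le h$, and
$$
q(x_t)\le(1-r)\|x_t\|^2+(x_t^k)^2\le2h^2 .
$$
It follows that $\gamma(w_t)=1$ and $\nabla\gamma(w_t)=0$. Moreover, $\sigma_t:=\sigma(w_t)=\log\|x_t\|+\psi(p_t)\ge0$. Therefore
$$
2Q_t\le\lambda,\qquad\nabla_x\widetilde Q(w_t)=e^{-2\sigma_t}Ax_t-\frac{2Q_t}{\|x_t\|^2}x_t.\tag{14}
$$
The step multiplies $x_t^j$ by
$$
1+2\eta_tQ_t/\|x_t\|^2-\eta_te^{-2\sigma_t}\lambda4^{-j}.
$$
These multipliers are positive, nondecreasing in $j$, and at most $e^{E_{t+1}-E_t}$. This preserves the first and third parts of (13).

The gradient in (14) is the component of $e^{-2\sigma_t}Ax_t$ orthogonal to $x_t$, so its squared norm is at most $2\lambda Q_t$. Hence
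$$
0\le\|x_{t+1}\|^2-\|x_t\|^2\le\lambda(E_{t+1}-E_t).
$$
This proves (13), and with it (i).

*The initial push.* We claim that $p_t\ge\omega/4$ once $\tau_t\ge\log(4n)+3$. Suppose instead that $p_t<\omega/4$. By (11) and (12), for every $i\le t$,
$$
n\omega-\alpha_i\le n\omega e^{-\tau_i}+\sum_{j<i}\eta_j\xi_j/2\le n\omega e^{-\tau_i}+p_i .
$$
If also $\tau_i\ge\log(4n)$, the right side is at most $\omega/2$. Then $\xi_i\ge\omega-\omega/2-\omega/4=\omega/4$. The step sizes at such times $i<t$ sum to at least $5/2$. Thus (12) gives $p_t\ge5\omega/16$, a contradiction.

*Amplification.* Suppose that $t_1<\infty$. Let $t_0$ be the first time at which $\tau_t\ge\log(4n)+3$. For $t\le\min\{t_0,t_1\}$, (14) gives
$$
E_t\le\lambda\tau_t\le(\log n+5)/\Lambda<E_* .
$$
Hence $t_0<t_1$, and $p_{t_0}\ge\omega/4$.

Assume that $p_{t_1}<1/4$. For $t_0\le t<t_1$, equation (12) gives
$$
p_{t+1}\ge p_t+(E_{t+1}-E_t)\min\{\Lambda p_t,h^2\}.
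$$
We have $\Lambda(E_{t+1}-E_t)\le1$, and $\log(1+s)\ge s/2$ on $[0,1]$. Whichever term attains the minimum, the quantity $\frac2\Lambda\log p_t+p_t/h^2$ therefore increases by at least $E_{t+1}-E_t$. Summing from $t_0$ to $t_1$,
$$
E_{t_1}\le E_{t_0}+\frac2\Lambda\log\frac1\omega+\frac1{4h^2}\le\frac{4\log n+5}\Lambda+\frac1{4h^2}<E_* .
$$
This contradicts the definition of $t_1$. So $p_{t_1}\ge1/4$, and (ii) follows because $p_t$ is nondecreasing. $\square$
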